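\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{Effect of the Momentum Offset: Gauss--Newton Dynamics and Self-Heating of Poisson SGD in Over-Parameterized Models}
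\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the constant that Poisson SGD adds to its momentum coefficient. This offset is positive in the experiments of Yoshida, Nakakita and Imaizumi and zero in their theory. We show that it changes the nature of the algorithm. For over-parameterized models trained one sample at a time, the iterates follow an explicit differential equation with error $O(\sqrt\eps)$, where $\eps$ is the scale of the learning rate. A scalar reweighting of the offset extends this to every batch size. The limit is a Gauss--Newton-type flow in which different samples do not interfere, although the algorithm never forms a matrix. While the residuals contract, the velocity heats up exponentially. The heating drives the parameter along the manifold of global minimizers, toward second-order stationary points of the determinant of the neural tangent kernel. For quadratic networks with $n$ samples, this selects interpolators of rank below $\sqrt{2n}$ from almost every initialization. Finally, for the original algorithm on a torus, with any batch size and learning-rate scale, we prove under a mild non-constancy condition that a positive offset excludes every stationary distribution of position and velocity except those at rest.
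\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) is often applied to models with more parameters than training samples. In this regime, all mini-batch gradients at a point lie in one proper subspace, and the global minimizers typically form a manifold. A theory of an optimizer then has two motions to describe. The motion across the level sets of the model fits the data. The motion along them decides which minimizer is returned.

\citet{YNI} proposed \emph{Poisson SGD} with this degeneracy in mind. Its learning rate is the first arrival time of a Poisson process, and its momentum coefficient reflects the velocity in the hyperplane orthogonal to the mini-batch gradient. Since reflections preserve speed, they could compare the method with the bouncy particle sampler (BPS) and analyze it through the stationary distribution of that sampler.

Their definition has one more ingredient: a constant $C_\alpha\ge0$ added to the momentum coefficient, which we call the \emph{offset}. It is introduced as a practical device that strengthens the gradient. It is zero in all of their theorems, and it ranges from $0.01$ to $100$ in their neural network experiments. With a positive offset the speed is no longer conserved, and the comparison with BPS is unavailable. We therefore ask:
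\begin{center}
\emph{What does Poisson SGD compute when its offset is positive and its gradient noise is degenerate,\\ and can it still have a stationary distribution?}
\end{center}

\subsection{Our Contribution}
One might expect the offset to add a gradient-descent drift. We prove that it produces a second-order method, and that this method necessarily heats up. Let $\ell_1,\dots,\ell_n$ be the sample losses and $G$ the neural tangent kernel, that is, the Gram matrix of the gradients of the model outputs.

(i) We derive the small-step limit on the full parameter space, with a rate (Theorem~\ref{thm:limit}). It satisfies
\begin{equation}\label{eq:decouple}
\frac{d}{dt}\ell_i(\theta(t))=-\frac{C_\alpha}{2}\|\nabla\ell_i(\theta(t))\|^2,\qquad i=1,\dots,n.
\end{equation}
Each loss decreases at the rate that a gradient step on that sample alone would give. For the square loss, the convergence rate of the limit is set by the diagonal of $G$ and not by its smallest eigenvalue.

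(ii) We identify the motion in the directions where the gradient noise vanishes. It obeys Newton's law in the potential $(\det G)^{1/n}$, with a strength that grows exponentially. For analytic models and the square loss, almost every trajectory that stays bounded and away from singular kernels approaches, in time average, the second-order stationary points of $\det G$ among the interpolators (Theorem~\ref{thm:global}). We verify all hypotheses for a class of two-layer networks and deduce a low-rank bias (Corollary~\ref{cor:network}).

(iii) On the torus, a positive offset makes the speed either tend to zero or grow linearly, provided that the losses are not all constant on a common half-line. Hence every stationary distribution of position and velocity is at rest (Theorem~\ref{thm:fermi}).

Results (i) and (ii) concern the original algorithm at batch size one, and a version with a reweighted offset at larger batch sizes. Result (iii) concerns the original algorithm at every batch size.

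The technical starting point is that the offset turns each velocity update into a reflection in an \emph{affine} hyperplane. Over-parameterization makes these hyperplanes meet, and their common point of least norm is a weighted Gauss--Newton direction.

\subsection{Related Work}
BPS and its subsampled versions are studied by \citet{BVD}, \citet{Pakman} and \citet{Fearnhead}. Deterministic limits of velocity-jump samplers are obtained by \citet{MRZ} and \citet{Transient}. Those processes are built around an invariant velocity distribution. To our knowledge, the offset has not been analyzed before.

Reflections in the hyperplanes of a consistent linear system keep a point on a sphere around the solution. This observation is due to \citet{Cimmino}, and \citet{Steinerberger} showed that averages of random reflections converge to the solution. In our setting the linear system moves with the parameter, so the radius of the sphere becomes a dynamical variable. Natural-gradient directions have also been computed by contractive velocity updates designed for that purpose: \citet{Ollivier} proved a small-step limit for one such method, and \citet{SPRING} use Kaczmarz projections. The reflections of Poisson SGD do not contract, and the energy they retain is responsible for result (ii). For natural gradient descent itself in over-parameterized networks, see \citet{ZMG}.

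On a manifold of minimizers, SGD with label noise and learning rate $\eta$ decreases the trace of the Hessian over $\eta^{-2}$ steps \citep{Blanc,LWA}. \citet{Cowsik} shorten this time by scaling the momentum, and \citet{Gatmiry} derive a low-rank bias from trace minimization. Poisson SGD needs no label noise, and it regularizes on the same time scale on which it fits. Our low-rank result concerns a model whose Hessian trace is constant on the interpolators, so trace minimization cannot yield it. Determinant-based sharpness has been used as an explicit objective by \citet{Tahmasebi}.

Our proofs adapt several classical ideas. Fast transverse oscillations generate effective potentials in constrained mechanics \citep{RU,Bornemann}, and collisions with moving walls can accelerate a particle \citep{Fermi}. We average by the perturbed test function method \citep{KY}. After a time change, our limit resembles the equation with vanishing damping of \citet{CEG}. They proved convergence in average to a critical point when there are finitely many, and convergence to a local minimum from an open dense set in dimension one. We need almost-everywhere statements with non-isolated critical points. For this we combine the Lyapunov method of \citet{HJ} with a quantitative form of the measure-zero arguments for saddle avoidance \citep{Lee,MB}.

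\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $s_+=\max\{s,0\}$ and $s\wedge t=\min\{s,t\}$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. $D_\xi$ is the derivative with respect to $\theta$ in the direction $\xi$, and $Db$ is the Jacobian of $b$. The entrywise product is $\circ$, and $\diag(G)$ is the diagonal part of $G$. The constant $C$ may change from line to line.

\section{Preliminary}
\subsection{Problem Setup: Over-Parameterized Empirical Risk}
Let $f=(f_1,\dots,f_n):\R^d\to\R^n$ collect the outputs of a model on $n$ samples, and let
\[
L(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad \ell_i=\phi_i(f_i),\qquad g_i=\nabla\ell_i .
\]
The torus of \citet{YNI} corresponds to periodic $f$. Except in Theorem~\ref{thm:fermi}, we assume that $n<d$ and that $f_i$ and $\phi_i$ are smooth. Set $J=Df$, $G=JJ^\top$ and $\Omega=\{\theta:\det G(\theta)>0\}$. On $\Omega$ we define
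\[
J^+=J^\top G^{-1},\qquad Q=J^+J,\qquad P=I_d-Q,\qquad U=(\det G)^{1/n}.
\]
Thus $P$ is the orthogonal projection onto $\ker J$, where no mini-batch gradient has a component.

\subsection{Poisson SGD}
Fix a batch size $m$ and constants $\beta\ge0$, $C_P>0$ and $C_\alpha\ge0$. Throughout, we write
\[
\eps=1/C_P,\qquad c=C_\alpha/2 .
\]
At step $k$, draw a batch $I$ of $m$ independent uniform indices from $[n]$, and put $g_I=m^{-1}\sum_{i\in I}g_i$. Given $I$ and the past, draw $\eta_k$ according to
\[
\Pp(\eta_k\ge t)=\exp\Big(-\int_0^t\big\{\beta\langle g_I(\theta_{k-1}+sv_{k-1}),v_{k-1}\rangle_++C_P\big\}\,ds\Big).
\]
Then update
\begin{equation}\label{eq:psgd}
\theta_k=\theta_{k-1}+\eta_kv_{k-1},\qquad v_k=v_{k-1}-\alpha_kg_I,\qquad
\alpha_k=2\frac{\langle g_I,v_{k-1}\rangle}{\|g_I\|^2}+C_\alpha ,
\end{equation}
with gradients evaluated at $\theta_k$. If $g_I(\theta_k)=0$, the velocity is unchanged.

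By \emph{weighted Poisson SGD} we mean the same iteration with
\begin{equation}\label{eq:weighted}
\alpha_k=2\frac{\langle g_I,v_{k-1}\rangle}{\|g_I\|^2}+C_\alpha\,\frac{m^{-1}\sum_{i\in I}\|g_i\|^2}{\|g_I\|^2}.
\end{equation}
The two algorithms are identical when $m=1$ or $C_\alpha=0$.

\section{The Limit System}
Define $q:\Omega\to\R^n$ and $b:\Omega\to\R^d$ by
\[
q_i=-c\,G_{ii}\,\phi_i'(f_i),\qquad b=J^+q .
\]
For the square loss with residual $r=f-y$, we have $b=-cJ^+\diag(G)r$. This is the Gauss--Newton direction $-J^+r$ with the $i$-th residual weighted by $cG_{ii}$. We split the velocity as $v=w+b+z$ and set
\[
w=Pv,\qquad z=Qv-b,\qquad a=\|z\|^2/U,\qquad Y(\theta,v)=(\theta,w,a).
\]

\begin{proposition}[Common center]\label{prop:center}
Let $\theta\in\Omega$ and $g_I(\theta)\ne0$, and put $R_I=I_d-2g_Ig_I^\top/\|g_I\|^2$. The velocity update of weighted Poisson SGD at $\theta$ is $v\mapsto b+R_I(v-b)$. It maps $z$ to $R_Iz$ and leaves $Y$ unchanged.
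\end{proposition}

Hence $z$ jumps around a sphere, while $Y$ changes only by $O(\eps)$ per step.

\begin{definition}[Limit system]
Let $\kappa=-n^{-1}\tr(J^+Dq)$. The limit system for $Y(t)=(\theta,w,a)$, started from $Y(\theta_0,v_0)$, is
\begin{equation}\label{eq:limit}
\dot\theta=p,\qquad \dot w=(D_pP)p-\frac a2P\nabla U,\qquad \dot a=2\kappa a,\qquad\text{where }p=w+b(\theta).
\end{equation}
We abbreviate it as $\dot Y=F(Y)$.
\end{definition}

The constraint $Jw=0$ is preserved, and the first two equations give (Appendix~\ref{app:support})
\begin{equation}\label{eq:newton}
J\dot\theta=q,\qquad P\ddot\theta=-\frac a2P\nabla U .
\end{equation}
The first identity implies \eqref{eq:decouple}. The second is Newton's law along the level sets of $f$. The variable $a$ measures the kinetic energy of $z$, and we refer to its growth as heating.

\begin{remark}[Why fitting causes heating]
Take one parameter and $\ell(\theta)=\theta^2/2$. Given $\eta_k$, the step \eqref{eq:psgd} is linear in $(\theta,v)$, with determinant $-1$ and trace $-2c\eta_k$. Its eigenvalues are $1-c\eta_k+O(\eta_k^2)$ and $-1-c\eta_k+O(\eta_k^2)$. Since area is preserved, the velocity must expand as fast as the residual contracts. The equation $\dot a=2\kappa a$ is the general form of this balance.
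\end{remark}

\begin{remark}[Larger batches]\label{rem:batch}
The original update reflects $v$ in the hyperplane $\langle g_I,v\rangle=-c\|g_I\|^2$. If $c>0$ and all these hyperplanes share a point, then $\|g_I\|^2=m^{-1}\sum_{i\in I}\|g_i\|^2$ for every $I$. For $m\ge2$ this forces $g_1=\dots=g_n$, which is why we introduce \eqref{eq:weighted}. No reweighting is needed if each step draws from a fixed partition of the data into batches. One then treats each batch risk as a single $\ell_i$ in Theorem~\ref{thm:limit}.
\end{remark}

\section{Convergence Theory with a Positive Offset}
\subsection{Small-Step Limit}
\subsubsection{Assumption}
\begin{assumption}\label{ass:path}
The solution of \eqref{eq:limit} exists on $[0,T]$. At each point $\theta(t)$ with $t\le T$:
\begin{itemize}
\item[(i)] the vectors $g_1,\dots,g_n$ are linearly independent;
\item[(ii)] if $m=1$, they cannot be split into two non-empty, mutually orthogonal families.
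\end{itemize}
\end{assumption}
Condition (i) expresses over-parameterization. Condition (ii) lets the reflections spread the energy of $z$ evenly over the $n$ available directions.

\subsubsection{Statement of Convergence}
Let $Y_k=Y(\theta_k,v_k)$. If $\theta_k\notin\Omega$, we count the distance from $Y_k$ to any point as infinite.

\begin{theorem}[Small-step limit]\label{thm:limit}
Fix $C_\alpha\ge0$, $m$, $T$ and $(\theta_0,v_0)$, and suppose that Assumption~\ref{ass:path} holds. There is a constant $C$ such that, for all $\eps\in(0,1]$ and $\beta\ge0$, weighted Poisson SGD satisfies
\[
\Ep\Big[1\wedge\max_{k\le T/\eps}\|Y_k-Y(k\eps)\|\Big]\le C\big(\sqrt\eps+\beta\eps\big).
\]
\end{theorem}

For the square loss, the limit obeys $\dot r=-c\diag(G)r$, whereas the small-step limit of SGD obeys $\dot r=-n^{-1}Gr$. The reflections remove the off-diagonal part of the kernel. At batch size one they do so with one sample gradient and $O(d)$ further operations per step. The constant $C$ does depend on the smallest eigenvalue of $G$, so the theorem is not a condition-number-free bound on the number of iterations.

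\begin{remark}[Roles of the hyperparameters]
The inverse temperature does not appear in the limit as long as $\beta=o(1/\eps)$. If $C_\alpha=0$, then $f$, $a$ and $\|w\|^2+aU$ are all conserved by \eqref{eq:limit}. On this time scale, all progress is therefore due to the offset.
\end{remark}

\subsection{Global Convergence and the Selected Minimum}
\begin{assumption}\label{ass:square}
The model $f$ is real analytic, $\ell_i=r_i^2/2$ with $r=f-y$, and $C_\alpha>0$.
\end{assumption}

Let $\mM=\{\theta\in\Omega:f(\theta)=y\}$. On this manifold $\nabla^2L=J^\top J/n$, so $U/n$ is the geometric mean of the non-zero Hessian eigenvalues. Let $\mS$ be the set of \emph{second-order stationary points} of $U|_\mM$, where $P\nabla U=0$ and the Riemannian Hessian is positive semidefinite. The other critical points of $U|_\mM$ are called \emph{strict saddles}. We say that a solution of \eqref{eq:limit} is \emph{confined} if $a(0)>0$ and $\theta(t)$ stays in one compact subset of $\Omega$ throughout its maximal forward interval.

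\begin{theorem}[Global convergence and implicit bias]\label{thm:global}
Suppose that Assumption~\ref{ass:square} holds.
\begin{itemize}
\item[(a)] Every confined solution exists for all $t\ge0$. With $\lambda_0=\inf_{t,i}G_{ii}(\theta(t))>0$, it satisfies
\[
L(\theta(t))\le e^{-C_\alpha\lambda_0t}L(\theta_0),\qquad a(t)\ge C^{-1}e^{C_\alpha\lambda_0t}.
\]
\item[(b)] For Lebesgue-almost every $(\theta_0,v_0)$ whose solution is confined,
\[
\lim_{T\to\infty}\frac1T\int_0^T1\wedge\dist(\theta(t),\mS)\,dt=0 .
\]
\item[(c)] If the Riemannian Hessian is positive definite at every point of $\mS$, then the solutions in (b) converge exponentially fast in $\theta$ to a local minimizer of $\det G$ on $\mM$.
\end{itemize}
\end{theorem}

Suppose that a solution in (b) satisfies Assumption~\ref{ass:path} for every $T$. For fixed $\beta$ and $K=\lfloor T/\eps\rfloor$, Theorem~\ref{thm:limit} then gives the following statement about the algorithm itself:
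\begin{equation}\label{eq:algorithm}
\lim_{T\to\infty}\lim_{\eps\to0}\frac1K\sum_{k=1}^K\Ep\big[1\wedge\dist(\theta_k,\mS)\big]=0 .
\end{equation}
Confinement follows from conditions on the model alone.

\begin{proposition}[Confinement]\label{prop:confine}
Suppose that Assumption~\ref{ass:square} holds. Let $\mathcal B$ be a product of compact intervals containing $y$, and let $\mathcal D=f^{-1}(\mathcal B)$. Suppose that $\{\theta\in\mathcal D:\det G\le R\}$ is bounded for every $R$, and that for some $\lambda,\Lambda>0$,
\[
G\succeq\lambda\diag(G),\qquad G_{ii}\ge\lambda,\qquad\|\nabla^2f_i\|\le\Lambda\|\nabla f_i\|\qquad\text{on }\mathcal D,\text{ for all }i.
\]
Then every solution with $\theta_0\in\mathcal D$ and $a(0)>0$ is confined.
\end{proposition}

\begin{remark}[Relation to flat minima]
\citet{YNI} argue from the shape of a stationary distribution that Poisson SGD should prefer flat minima. Theorem~\ref{thm:global} establishes such a preference for a positive offset, by a different mechanism, and identifies the measure of flatness.
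\end{remark}

\begin{remark}[Unit initial speed]
Multiplying $v_0$ and $C_\alpha$ by the same positive number only changes the speed at which the path $\theta(\cdot)$ is traversed. By polar coordinates, our almost-everywhere statements thus hold for almost every $(\theta_0,v_0,C_\alpha)$ with $\|v_0\|=1$, which is the original initialization.
\end{remark}

\subsection{Absence of a Stationary Distribution}
We now return to the original update \eqref{eq:psgd} with $\eps$ fixed. Here $n$, $d$ and $m$ are arbitrary.

\begin{theorem}[Self-heating at a fixed learning-rate scale]\label{thm:fermi}
Let $\ell_1,\dots,\ell_n$ be $C^1$ functions on a flat torus, and suppose that there is no half-line on which all of them are constant. Let $\beta,C_P,C_\alpha>0$. There is $\gamma>0$ such that, from every initial state, almost surely
\[
\text{either}\qquad v_k\to0\qquad\text{or}\qquad\liminf_{k\to\infty}\|v_k\|/k\ge\gamma .
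\]
The second event has positive probability if $v_0\ne0$. It has probability one if the $\ell_i$ have no common critical point. Every stationary distribution of $(\theta_k,v_k)$ is carried by $\{v=0,\ g_1=\dots=g_n=0\}$.
\end{theorem}

Thus an arbitrarily small offset takes Poisson SGD outside the stationary-distribution framework. The theorem concerns the Markov chain $(\theta_k,v_k)$. It does not exclude a limit for the law of $\theta_k$ alone.

\section{Proof Outline}
\subsection{Averaging over the Sphere}
Between two reflections, the derivative of $Y$ is a polynomial of degree two in $z$. We therefore do not need $z$ to equidistribute on its sphere, which would fail when the reflections generate a finite group. It suffices that they fix no non-zero linear form and no non-zero traceless quadratic form. This gives a smooth solution of a finite-dimensional Poisson equation, and a martingale estimate proves Theorem~\ref{thm:limit}.

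\subsection{Heating Acts as Friction}
In the time variable $d\tau=\sqrt a\,dt$, the growing force in \eqref{eq:newton} becomes a fixed force together with a friction of order $1/\tau$. Such a friction contracts phase volume only polynomially in $\tau$. In contrast, the states that remain near a strict saddle for a duration $s$ have volume exponentially small in $s$. Almost every trajectory must therefore leave a saddle within time $O(\log\tau)$. Each departure dissipates energy, and the {\L}ojasiewicz inequality shows that too little energy is left for such visits to fill a positive fraction of the time $t$. This proves Theorem~\ref{thm:global}.

\subsection{Drift of the Speed}
The update \eqref{eq:psgd} satisfies $\|v_k\|=\|v_{k-1}+C_\alpha g_I(\theta_k)\|$, so a reflection made while moving uphill increases the speed. The rate $\beta\langle g_I,v\rangle_+$ triggers only such reflections. Those triggered by the constant rate $C_P$ contribute an increment of the bounded loss divided by the speed. The drift is thus positive at high speed, which leads to Theorem~\ref{thm:fermi}.

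\section{Analysis of Two-Layer Networks}
Let $x_1,\dots,x_n$ be linearly independent inputs, and identify their span with $\R^n$. Assume that their Gram matrix $\Gamma$ has no zero entry. For a width $H\ge2$ and weights $\theta=W=(W_1,\dots,W_H)\in\R^{n\times H}$, let
\[
f_i(W)=\sum_{j=1}^H\varphi(\langle W_j,x_i\rangle).
\]

\begin{corollary}\label{cor:network}
Take the square loss, and fix $C_\alpha>0$, $\beta\ge0$ and $m\ge1$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\varphi$ is analytic, $\varphi'>0$, $|\varphi''|\le C\varphi'$, and $\varphi'(s)\to\infty$ as $|s|\to\infty$, as for $\varphi(s)=s+s^3$;
\item[(b)] $\varphi(s)=s^2$, $n\ge3$, and all labels are positive.
\end{itemize}
Then weighted Poisson SGD satisfies \eqref{eq:algorithm} for almost every initial state. In case (b), the rank $\varrho$ of every $W\in\mS$ satisfies $\varrho(\varrho+1)\le2n$.
\end{corollary}

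Neither large width nor small initialization is required. In case (b), $\tr\nabla^2L=\frac4n\sum_i\Gamma_{ii}y_i$ at every interpolator, so the regularizer of label-noise SGD does not distinguish between them.

\section{Conclusion}
A positive offset turns Poisson SGD into a matrix-free Gauss--Newton-type method. The contraction of the residuals heats the velocity, and this heating both selects among the global minimizers and rules out non-trivial stationarity. Our positive results take $\eps\to0$ before $T\to\infty$, and they do not give the best stopping time at fixed $\eps$. They also do not cover the unweighted offset with fresh batches of size $m\ge2$, or $\beta$ of order $1/\eps$ and larger. The network experiments of \citet{YNI} have both features, and the scaling limit for that setting remains open.

\appendix
\section{Supportive Information}\label{app:support}
\subsection{Proof of Proposition~\ref{prop:center}}
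Since $Jb=q$, we have $\langle g_i,b\rangle=\phi_i'(f_i)q_i=-c\|g_i\|^2$. Hence \eqref{eq:weighted} reads $\alpha=2\langle g_I,v-b\rangle/\|g_I\|^2$, which is the stated reflection. As $Pg_I=0$, the matrix $R_I$ fixes $w$ and acts as an isometry of the range of $Q$. \qed

\subsection{Differential Identities}
Differentiating $P^2=P$ and $JP=0$ gives
\begin{equation}\label{eq:id1}
P(D_\xi P)P=0,\qquad Q(D_\xi P)Q=0,\qquad Q\,D_\xi P=-J^+(D_\xi J)P .
\end{equation}
The symmetry of Hessians and Jacobi's formula give
\begin{equation}\label{eq:id2}
(D_\xi J)\xi'=(D_{\xi'}J)\xi,\qquad D_\xi\log U=\frac2n\tr(J^+D_\xi J).
\end{equation}
Differentiating $Jb=q$ then yields $J\,Db=Dq-D_bJ$, so that
\begin{equation}\label{eq:id3}
\tr(Q\,Db)=-n\kappa-\frac n2D_b\log U .
\end{equation}
Along \eqref{eq:limit}, \eqref{eq:id1} gives $\frac d{dt}(Qw)=-(D_pP)w+Q(D_pP)w=-P(D_pP)Qw$. Hence $Qw=0$ persists, and $J\dot\theta=q$. Differentiating $Pb=0$ gives $PD_pb=-(D_pP)b=-P(D_pP)p$. Therefore $P\ddot\theta=P\dot w+PD_pb=-\frac a2P\nabla U$, which proves \eqref{eq:newton}.

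\section{Proof of Theorem~\ref{thm:limit}}
Let $\Omega_0\subset\Omega$ be the open set on which conditions (i) and (ii) of Assumption~\ref{ass:path} hold. For a function $h(\theta,v)$, put
\[
\mA h=D_vh,\qquad\Pi h(\theta,v)=\Ep_I\,h\big(\theta,b+R_I(v-b)\big).
\]

\begin{lemma}\label{lem:corrector}
There is a smooth map $\chi$ on $\Omega_0\times\R^d$ such that $\chi-\Pi\chi=\mA Y-F(Y)$.
\end{lemma}
\begin{proof}
We first compute the spherical average of $\mA Y$. Write $v=p+z$. We have $\mA z=-(D_vP)v-D_vb$, and $\langle z,(D_vP)z\rangle=0$ by \eqref{eq:id1}. Hence
\begin{align*}
\mA\theta&=p+z,\qquad\mA w=(D_{p+z}P)(p+z),\\
\mA a&=-\frac2U\Big\{\langle(D_pP)p+D_pb,z\rangle+\langle(D_zP)z,p\rangle+\langle z,D_zb\rangle\Big\}-aD_{p+z}\log U .
\end{align*}
These are polynomials of degree at most two in $z$, with coefficients smooth in $Y$. Let a bar denote the average over the sphere $\|z\|^2=aU$ in the range of $Q$, so that $\overline z=0$ and $\overline{zz^\top}=aUQ/n$.

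By \eqref{eq:id1}, the vector $(D_zP)z$ lies in $\ker J$. For $\xi\in\ker J$, \eqref{eq:id1} and \eqref{eq:id2} give
\[
\langle\xi,(D_zP)z\rangle=\langle z,Q(D_zP)\xi\rangle=-\langle z,J^+(D_\xi J)z\rangle .
\]
The average of the right-hand side is $-\frac{aU}n\tr(J^+D_\xi J)=-\frac a2D_\xi U$. Thus $\overline{(D_zP)z}=-\frac a2P\nabla U$. Together with \eqref{eq:id3}, this yields
\[
\overline{\mA w}=(D_pP)p-\frac a2P\nabla U,\qquad
\overline{\mA a}=aD_w\log U+2\kappa a+aD_b\log U-aD_p\log U=2\kappa a .
\]
Hence $\overline{\mA Y}=F(Y)$.

Use the smooth orthonormal frame $J^\top G^{-1/2}$ to identify the range of $Q$ with $\R^n$. Let $\mathcal H$ be the space of sums of a linear form and a traceless quadratic form on $\R^n$. We have shown that $\mA Y-F(Y)=h_Y(z)$, where each component of $h_Y$ belongs to $\mathcal H$ and depends smoothly on $Y$. The operator $(\Pi_\theta h)(z)=\Ep_Ih(R_Iz)$ maps $\mathcal H$ to itself and is smooth in $\theta\in\Omega_0$.

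We claim that $1-\Pi_\theta$ is invertible on $\mathcal H$. Suppose that $\Pi_\theta h=h$, where $h(z)=\langle l,z\rangle+\langle z,Az\rangle$ and $A$ is symmetric and traceless. Since $\Pi_\theta$ is an average of isometries of $L^2(\mathbb S^{n-1})$, strict convexity gives $h(R_Iz)=h(z)$ for all $I$. Thus every $g_I$ is orthogonal to $l$ and is an eigenvector of $A$. Batches that repeat one index show that $l=0$ and that the basis $g_1,\dots,g_n$ diagonalizes $A$. If $m=1$, condition (ii) forces the eigenvalues to coincide, because different eigenspaces are orthogonal. If $m\ge2$, they coincide because $(m-1)g_i+g_j$ is also an eigenvector. As $\tr A=0$, we get $A=0$, and the claim follows.

Set $\chi=((1-\Pi_\theta)^{-1}h_Y)(z)$. It solves the equation because reflections leave $Y$ unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $K=\lfloor T/\eps\rfloor$. Choose $\delta\in(0,1)$ such that the closed $2\delta$-neighborhood of $\theta([0,T])$ lies in $\Omega_0$. Put $e_k=\|Y_k-Y(k\eps)\|$ and $\sigma=K\wedge\inf\{k:e_k>\delta\}$. For $k<\sigma$ we have $\|v_k\|\le V$ for a constant $V>0$, because $v=w+b+z$ and $\|z\|^2=aU$.

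Replace every $\eta_k$ by $\eta_k\wedge(\delta/V)$. This changes the first $K$ steps with probability at most $Ke^{-\delta/(V\eps)}\le C\eps$, so it suffices to treat the truncated chain. Each of its steps from a time $k<\sigma$ takes place in a fixed compact subset of $\Omega_0\times\R^d$. There the hazard rate lies between $1/\eps$ and $1/\eps+C\beta$. Writing $\Ep_k$ for the conditional expectation given the first $k$ steps, we obtain
\[
\Ep_k\eta_{k+1}=\eps+O((1+\beta)\eps^2),\qquad\Ep_k\eta_{k+1}^2\le2\eps^2 .
\]
By Proposition~\ref{prop:center}, $Y_{k+1}=Y(\theta_k+\eta_{k+1}v_k,v_k)$. With $\chi_k=\chi(\theta_k,v_k)$, Taylor's formula gives
\[
\Ep_k[Y_{k+1}-Y_k]=\eps\mA Y(\theta_k,v_k)+O((1+\beta)\eps^2),\qquad
\Ep_k\chi_{k+1}=\Pi\chi(\theta_k,v_k)+O(\eps).
\]
By Lemma~\ref{lem:corrector}, the corrected variable $Z_k=Y_k+\eps\chi_k$ satisfies, for $k<\sigma$,
\[
\Ep_k[Z_{k+1}-Z_k]=\eps F(Y_k)+O((1+\beta)\eps^2),\qquad\Ep_k\|Z_{k+1}-Z_k\|^2\le C\eps^2 .
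\]
Let $M_k$ be the martingale part of $Z_{k\wedge\sigma}$. Doob's inequality gives $\Ep\max_{k\le K}\|M_k\|\le C\sqrt\eps$. For $k\le\sigma$,
\[
Y_k=Y_0+\eps\sum_{j<k}F(Y_j)+M_k+O((1+\beta)\eps),\qquad
Y(k\eps)=Y_0+\eps\sum_{j<k}F(Y(j\eps))+O(\eps).
\]
The field $F$ is uniformly Lipschitz on the $\delta$-balls around the points $Y(t)$. The discrete Gronwall inequality therefore gives $\Ep\max_{k\le\sigma}e_k\le C(\sqrt\eps+\beta\eps)$. Finally, $1\wedge\max_{k\le K}e_k\le\delta^{-1}\max_{k\le\sigma}e_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:global}}
\subsection{Rescaling and part (a)}
For the square loss,
\begin{equation}\label{eq:kappa}
\dot r_i=q_i=-cG_{ii}r_i,\qquad\kappa=\frac cn\sum_{i=1}^n\big\{G_{ii}+r_i\langle\nabla G_{ii},J^+_i\rangle\big\},
\end{equation}
where $J^+_i$ is the $i$-th column of $J^+$. Put
\[
\rho=a^{-1/2},\qquad\omega=\rho w,\qquad\pi=\omega+\rho b,\qquad\tau(t)=\int_0^t\frac{ds}{\rho(s)} .
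\]
Then $\dot\rho=-\kappa\rho$. With a prime denoting $d/d\tau=\rho\,d/dt$, the system \eqref{eq:limit} becomes
\begin{equation}\label{eq:rescaled}
\theta'=\pi,\qquad\omega'=(D_\pi P)\pi-\tfrac12P\nabla U-\kappa\rho\,\omega,\qquad\rho'=-\kappa\rho^2 .
\end{equation}
Since $\langle\omega,(D_\pi P)\omega\rangle=0$, the energy $E=U+\|\omega\|^2$ satisfies
\begin{equation}\label{eq:energy}
\dot E=-2\kappa\|\omega\|^2+\langle\nabla U,b\rangle+2\langle\omega,(D_\pi P)b\rangle .
\end{equation}

Fix a confined solution and let $\mu=c\lambda_0$. Constants may depend on this solution. By \eqref{eq:kappa}, we have $|r_i(t)|\le e^{-\mu t}|r_i(0)|$ and $\kappa\ge\mu-Ce^{-\mu t}$. It follows that
\[
\|r\|+\|b\|+\rho\le Ce^{-\mu t},\qquad\dot E\le-2\mu\|\omega\|^2+Ce^{-\mu t}(1+E).
\]
By Gronwall's inequality, $E$ and $\omega$ are bounded. As $\kappa$ is bounded, $a$ and $w$ are bounded on bounded time intervals. The solution is therefore global, and (a) follows.

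Moreover $\tau\to\infty$, and $(1/\rho)'=\kappa$ eventually lies in $[\mu/2,C]$. Hence
\begin{equation}\label{eq:clock}
\frac1{C(1+\tau)}\le\rho\le\frac C{1+\tau},\qquad\log(1+\tau(t))\le Ct .
\end{equation}

\subsection{The remaining dissipation}
\begin{lemma}\label{lem:dissipation}
Let $\Delta=\|\omega\|^2+\|P\nabla U\|^2+e^{-\mu t}$. Along a confined solution, $E$ has a limit $E_\infty$, and $\int_T^\infty\Delta\,dt=o(1/T)$.
\end{lemma}
\begin{proof}
By \eqref{eq:rescaled} and the bounds above,
\[
\frac d{dt}\big(\rho\langle\nabla U,\omega\rangle\big)=\langle\nabla U,\omega\rangle'+O(\rho)\le-\tfrac12\|P\nabla U\|^2+C\|\omega\|^2+Ce^{-\mu t}.
\]
Put $\mE=E+\delta\rho\langle\nabla U,\omega\rangle+Ae^{-\mu t}$. Choosing first $\delta>0$ small and then $A$ large, we get
\begin{equation}\label{eq:lyap}
\dot\mE\le-\Delta/C .
\end{equation}
So $\mE$ decreases to a finite limit $E_\infty$, and $E-\mE=O(e^{-\mu t})$.

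The limit points of $\theta(t)$ form a compact subset of $\mM\cap\{U\le E_\infty\}$. Near each of them, there is $\nu\in(1,2)$ such that
\begin{equation}\label{eq:loj}
(U-E_\infty)_+^\nu\le C\big(\|P\nabla U\|^2+\|r\|\big).
\end{equation}
This is trivial near a point with $U<E_\infty$. Near a point with $U=E_\infty$, it holds on $\mM$ by Theorem~\ref{thm:loj} in an analytic chart. It extends off $\mM$ because nearby points lie within $C\|r\|$ of $\mM$, and the functions involved are locally Lipschitz. Taking the largest $\nu$ in a finite cover, we obtain \eqref{eq:loj} along the solution for all large $t$.

Consequently $(\mE-E_\infty)^\nu\le C\Delta\le-C\dot\mE$. This gives $\mE-E_\infty=O(t^{-1/(\nu-1)})=o(1/t)$. Integrating \eqref{eq:lyap} over $[T,\infty)$ completes the proof.
\end{proof}

\subsection{Sojourns near a strict saddle}
The next lemma is the usual cone argument of stable manifold theory.

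\begin{lemma}\label{lem:cone}
Let $X$ be a $C^1$ vector field near the origin of a Euclidean space. Suppose that $X(0)=0$ and that $A=DX(0)$ has an eigenvalue with positive real part. There are an open neighborhood $N$ of $0$ and $\lambda,C>0$ such that, for every $s\ge0$, the points whose orbit stays in $N$ during $[0,s]$ have Lebesgue measure at most $Ce^{-\lambda s}$.
\end{lemma}
\begin{proof}
Let $V_+$ be the spectral subspace of the eigenvalues with positive real part, and let $V_-$ be the complementary spectral subspace. For small $\lambda>0$, there is an inner product that makes them orthogonal, with $\langle A\xi,\xi\rangle\ge4\lambda\|\xi\|^2$ on $V_+$ and $\langle A\xi,\xi\rangle\le\lambda\|\xi\|^2$ on $V_-$. Let $N$ be a ball on which $\|DX-A\|\le\lambda$.

Let $\xi=\xi_++\xi_-$ be the difference of two orbits in $N$, and put $\psi=\|\xi_+\|^2-\|\xi_-\|^2$. Then $\psi'/2\ge3\lambda\|\xi_+\|^2-2\lambda\|\xi_-\|^2\ge2\lambda\psi$. If $\xi(0)\in V_+$, it follows that $\|\xi(0)\|\le e^{-2\lambda s}\operatorname{diam}N$. Thus each slice of the set in question parallel to $V_+$ has diameter at most $Ce^{-2\lambda s}$. Fubini's theorem gives the claim.
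\end{proof}

By \eqref{eq:id1}, the system \eqref{eq:rescaled} defines a smooth vector field $X$ tangent to the manifold
\[
\mN=\{x=(\theta,\omega,\rho):\theta\in\Omega,\ J\omega=0,\ \rho\in\R\}.
\]
At $\rho=0$, it is Newton's equation with potential $U/2$ on each level set $\{f=u\}$. Let $\vol$ be the measure on $\mN$ obtained by integrating the Liouville measures of the tangent bundles of these level sets against $du\,d\rho$. It has a smooth positive density. By Liouville's theorem and $\rho'=-\kappa\rho^2$, the divergence of $X$ with respect to $\vol$ vanishes at $\rho=0$. Hence
\begin{equation}\label{eq:div}
|\operatorname{div}X|\le C|\rho|\qquad\text{on each compact subset of }\mN .
\end{equation}
The map $(\theta,v)\mapsto(\theta,\omega,\rho)$ is a submersion from $\{z\ne0\}$ to $\mN$. Null sets of $\mN$ therefore pull back to null sets of initial states.

If $\theta^*$ is a strict saddle, then $(\theta^*,0,0)$ is a zero of $X$. On the invariant submanifold $T\mM\times\{0\}$, the linearization is $\xi''=-\frac12\operatorname{Hess}_\mM U(\theta^*)\xi$, which has a positive eigenvalue. Lemma~\ref{lem:cone} thus applies in a chart. By second countability, there are countably many neighborhoods $N_l$ as in that lemma, with measure bounds $C_le^{-\lambda_ls}$, and open sets $N_l'$ with compact closure in $N_l$ that cover all these zeros.

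\begin{lemma}\label{lem:sojourn}
For almost every initial state whose solution is confined, and for every $l$, the set $\{t\ge0:x\in N_l'\}$ has density zero.
\end{lemma}
\begin{proof}
We first bound the length of a sojourn. Let $\mathcal K_R$, $R=1,2,\dots$, be a compact exhaustion of $\mN$. Let $A_R$ be the Borel set of points whose forward orbit stays in $\mathcal K_R$ and satisfies $0<\rho\le R/(1+\tau)$. By \eqref{eq:clock} and the boundedness of $\omega$, every confined solution starts in some $A_R$.

By \eqref{eq:div}, the time-$j$ map of $X$ has Jacobian at least $(1+j)^{-C_R}$ on $A_R$. This map is injective, so
\[
\vol\{x(0)\in A_R:\ x(\tau)\in N_l\text{ for all }\tau\in[j,j+B\log j]\}\le(1+j)^{C_R}C_l\,j^{-\lambda_lB}.
\]
For large $B=B(R,l)$, the right-hand side is summable over integers $j$. We apply the Borel--Cantelli lemma and enlarge $B$ to cover non-integer starting times. This shows that almost every confined solution has the following property: for each $l$ there is $B$ such that, for all large $\tau$, the orbit is outside $N_l$ at some time in $[\tau,\tau+B\log\tau]$.

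Fix such a solution and $l$, and let $\delta=\dist(N_l',\mN\setminus N_l)>0$. If $\tau$ is large and $x(\tau)\in N_l'$, then the orbit has length at least $\delta$ on that window. Since $\|x'\|^2\le C\Delta$ by \eqref{eq:rescaled}, the Cauchy--Schwarz inequality gives
\[
\mathbf 1[x(\tau)\in N_l']\le C\log\tau\int_\tau^{\tau+B\log\tau}\Delta\,ds ,
\]
where $s$ is rescaled time. Multiply by $\rho(\tau)$ and integrate over $[\tau(T),\tau(2T)]$. By \eqref{eq:clock}, we have $\log\tau\le CT$ on this range, and $\rho(\tau)\le C\rho(s)$ within each window. Each $s$ is covered by a set of $\tau$ of length at most $CT$. As $dt=\rho\,d\tau$, Lemma~\ref{lem:dissipation} yields
\[
\int_T^{2T}\mathbf 1[x\in N_l']\,dt\le CT^2\int_T^\infty\Delta\,dt=o(T).
\]
Summing over dyadic intervals proves the lemma.
\end{proof}

\subsection{Parts (b) and (c)}
Fix a solution as in Lemma~\ref{lem:sojourn} and a number $\delta>0$. Let $\mathcal K$ be the compact set of points in the closure of its orbit with $\dist(\theta,\mS)\ge\delta$. Consider the continuous function
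\[
\Psi=\|\omega\|+\|P\nabla U\|+\rho+\|r\| .
\]
Its zeros in $\mathcal K$ form a compact set of points $(\theta^*,0,0)$ with $\theta^*$ a strict saddle. Finitely many $N_l'$ cover this set, and $\Psi\ge\delta'$ on the rest of $\mathcal K$ for some $\delta'>0$. The times $t$ with $\Psi\ge\delta'$ have finite measure, by Lemma~\ref{lem:dissipation} and the decay of $\rho$ and $r$. The times spent in the finitely many $N_l'$ have density zero. Hence $\{t:\dist(\theta(t),\mS)\ge\delta\}$ has density zero, which proves (b).

For (c), part (b) and Lemma~\ref{lem:dissipation} provide times $t_j\to\infty$ with $\omega(t_j)\to0$ and $\theta(t_j)\to\theta^*\in\mS$. Then $E_\infty=U(\theta^*)$. The limit set of $\theta(t)$ is a connected subset of $\mM\cap\{U\le E_\infty\}$, in which the strict local minimizer $\theta^*$ is isolated. Therefore $\theta(t)\to\theta^*$.

Since the Hessian is positive definite, \eqref{eq:loj} holds near $\theta^*$ with $\nu=1$. So $\mE-E_\infty$ decays exponentially, and the same is true of $(U-E_\infty)_+$. The local bound $\|\theta-\theta^*\|^2\le C\{(U-E_\infty)_++\|r\|\}$ completes the proof. \qed

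\section{Proof of Proposition~\ref{prop:confine}}
By \eqref{eq:kappa}, each residual moves monotonically toward zero without changing sign. Hence $\theta(t)\in\mathcal D$, and $\int\|q\|\,dt\le\sum_i|r_i(0)|$ over the maximal forward interval.

On $\mathcal D$ we have $\|J^+\|\le1/\lambda$ and $\|J^+\diag(G)^{1/2}\|\le\lambda^{-1/2}$. The Hessian bound then gives $\|J^+D_\xi J\|\le C\|\xi\|$ and $\|\nabla G_{ii}\|\le2\Lambda G_{ii}$. With \eqref{eq:id1}, \eqref{eq:id2} and \eqref{eq:kappa}, we obtain
\[
\|D_\xi P\|\le C\|\xi\|,\qquad\|\nabla U\|\le CU,\qquad\kappa\ge-C\|q\|,\qquad\|b\|\le C\|q\| .
\]
In particular, $\rho$ is bounded. We also have
\[
\|b\|^2=q^\top G^{-1}q\le\frac1\lambda\sum_i\frac{q_i^2}{G_{ii}}=\frac c\lambda\sum_i|q_i||r_i|\le C\|q\| .
\]
Substituting these bounds into \eqref{eq:energy} gives $\dot E\le C\|q\|(1+E)$. So $U\le E$ is bounded. The sublevel sets of $U$ in $\mathcal D$ are compact subsets of $\Omega$, and the solution is confined. \qed

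\section{Proof of Theorem~\ref{thm:fermi}}
Let $M_\ell=\max_{i,\theta}\|g_i(\theta)\|$ and $B=\max_i(\max\ell_i-\min\ell_i)$. The update \eqref{eq:psgd} is $v_k=R_I(v_{k-1}+C_\alpha g_I)$ when $g_I\ne0$. In all cases,
\begin{equation}\label{eq:speed}
\|v_k\|=\|v_{k-1}+C_\alpha g_I(\theta_k)\| .
\end{equation}
In particular, the speed changes by at most $C_\alpha M_\ell$ per step.

First, we find uphill segments. For every unit vector $e$, there are $s_j\to\infty$ with $s_je\to0$ on the torus. A loss that is non-increasing on a half-line is therefore constant on it. By hypothesis, for each $(\theta,e)$ there are thus $i$ and $s\ge0$ with $\langle g_i(\theta+se),e\rangle>0$. By continuity and compactness, there are $s_0,\delta>0$ such that every $(\theta,e)$ admits an index $i$ with
\begin{equation}\label{eq:uphill}
\langle g_i(\theta+se),e\rangle\ge\delta\quad\text{on a subinterval of $[0,s_0]$ of length }\delta .
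\end{equation}
The batch consists of this index alone with probability $n^{-m}$.

Second, we bound the drift. Let the current state be $(\theta,Ve)$ with $V>0$. Given $I$, put $h(s)=m^{-1}\sum_{i\in I}\ell_i(\theta+se)$. The flight length $\zeta=\eta V$ has hazard rate $\beta h'(s)_++C_P/V$; let $S$ be its survival function. By \eqref{eq:speed}, the new speed is at least $V+C_\alpha h'(\zeta)$. Since $\int_0^\infty h'S\,ds=\Ep[h(\zeta)-h(0)\mid I]$, we have
\[
\Ep[h'(\zeta)\mid I]=\beta\int_0^\infty(h'_+)^2S\,ds+\frac{C_P}V\,\Ep[h(\zeta)-h(0)\mid I].
\]
For $V\ge1$, \eqref{eq:uphill} therefore gives
\[
\Ep h'(\zeta)\ge n^{-m}\beta\delta^3e^{-(\beta M_\ell+C_P)s_0}-C_PB/V .
\]
So there are $\gamma,V_0>0$ such that the speed has drift at least $2\gamma$ whenever it is at least $V_0$.

Third, we show that escape is possible. Let $\mathsf E=\{\liminf_k\|v_k\|/k\ge\gamma\}$, and let $M_k$ be the martingale part of $\|v_k\|$. Its increments are bounded. By Azuma's inequality and a union bound, there is $A>0$ such that, from any state, $M_k\ge-A-\gamma k$ for all $k$ with probability at least $1/2$. If $\|v_0\|\ge V_0+A$, then on this event induction gives $\|v_k\|\ge V_0+\gamma k$ for all $k$, and $\mathsf E$ occurs.

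Now fix $u>0$ and suppose only that $V\ge u$. With probability at least $n^{-m}\beta\delta^2e^{-(\beta M_\ell+C_P/u)s_0}$, the batch and the endpoint of the flight are as in \eqref{eq:uphill}. The speed then increases by at least $C_\alpha\delta$. A bounded number of such steps reaches $V_0+A$. Hence
\begin{equation}\label{eq:escape}
\inf_{\theta,\ \|v\|\ge u}\Pp_{(\theta,v)}(\mathsf E)>0\qquad\text{for every }u>0 .
\end{equation}

Finally, we draw the conclusions. The event $\mathsf E$ is shift invariant, so L\'evy's zero--one law gives $\Pp_{(\theta_k,v_k)}(\mathsf E)\to\mathbf 1_{\mathsf E}$ almost surely. By \eqref{eq:escape}, $\mathsf E$ occurs almost surely on $\{v_k\not\to0\}$, and it has positive probability if $v_0\ne0$.

If there is no common critical point, then $\max_i\|g_i\|\ge2\delta'$ everywhere, for some $\delta'>0$. Choose $0<u\le C_\alpha\delta'/2$ such that each $g_i$ varies by at most $\delta'$ over distance $u$. Start from $\|v\|\le u$. With probability at least $n^{-m}(1-e^{-C_P})$, the batch repeats a maximizing index and $\eta\le1$. By \eqref{eq:speed}, the new speed is then at least $C_\alpha\delta'-u\ge u$. So $\Pp_{(\theta,v)}(\mathsf E)$ is bounded below over all states, and the zero--one law shows that it equals one.

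Under a stationary distribution, $\|v_k\|/k\to0$ in probability, so $\mathsf E$ has probability zero. By \eqref{eq:escape}, $v_0=v_1=0$ almost surely. Then $\theta_1=\theta_0$, and \eqref{eq:speed} forces $g_i(\theta_0)=0$ for every $i$. \qed

\section{Proof of Corollary~\ref{cor:network}}
We first check confinement. Let $A_{ij}=\varphi'(\langle W_j,x_i\rangle)$, so that $G=\Gamma\circ(AA^\top)$. Choose $\lambda>0$ with $\Gamma\succeq\lambda\diag(\Gamma)$. The Schur product theorem gives $G\succeq\lambda\diag(G)$.

In case (a), $\varphi'$ is bounded away from zero, and hence so is each $G_{ii}$. Moreover $\det G\ge\lambda^n\prod_iG_{ii}\to\infty$ as $\|W\|\to\infty$, and $|\varphi''|\le C\varphi'$ gives the Hessian bound. In case (b), $G_{ii}=4\Gamma_{ii}f_i$. For a compact box $\mathcal B\subset(0,\infty)^n$, the set $f^{-1}(\mathcal B)$ is therefore a compact subset of $\Omega$. In both cases Proposition~\ref{prop:confine} applies to almost every initial state.

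Next we check Assumption~\ref{ass:path}. For almost every $W_0$ all residuals are non-zero, and by \eqref{eq:kappa} they remain so. This gives (i). In case (a), no entry of $G$ vanishes, which gives (ii). In case (b), the vectors $u_i=W^\top x_i$ are linear coordinates on the parameter space and are non-zero on $\Omega$. We have $G_{ij}=4\Gamma_{ij}\langle u_i,u_j\rangle$. Since $n\ge3$, a failure of (ii) requires $\langle u_i,u_j\rangle=\langle u_i,u_l\rangle=0$ for some distinct $i,j,l$. These equations define a submanifold of codimension two in $\mN$. The union of the orbits through it is a smooth image of a manifold of dimension $\dim\mN-1$, and is therefore null. Theorems~\ref{thm:limit} and~\ref{thm:global} now give \eqref{eq:algorithm}.

For the rank bound, we use the dimension count of \citet{Pataki}. Let $W\in\mM$ be a critical point of $U|_\mM$ whose rank satisfies $\varrho(\varrho+1)/2>n$. There is a non-zero symmetric $H\times H$ matrix $Z$, supported on the row space of $W$, with $\langle u_i,Zu_i\rangle=0$ for all $i$. For small $s$, the curve $W(s)=W(I_H+sZ)^{1/2}$ lies in $\mM$. Along it, $G(s)=G+sG_1$ with $(G_1)_{ij}=4\Gamma_{ij}\langle u_i,Zu_j\rangle$. The $u_i$ span the row space and $\Gamma$ has no zero entry, so $G_1\ne0$. Hence
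\[
\frac{d^2}{ds^2}\log\det G(s)\Big|_{s=0}=-\tr\big((G^{-1/2}G_1G^{-1/2})^2\big)<0 .
\]
At a critical point, the left-hand side is $n/U$ times the Riemannian Hessian of $U$ in the direction of the curve. So $W$ is a strict saddle and does not belong to $\mS$. \qed

\section{Explicit Citation of an Existing Theorem}
\begin{theorem}[Gradient inequality, \citealp{Loj}]\label{thm:loj}
Let $h$ be real analytic near $x^*\in\R^k$. There are $\nu\in(1,2)$ and $C>0$ such that $|h(x)-h(x^*)|^\nu\le C\|\nabla h(x)\|^2$ for all $x$ in a neighborhood of $x^*$.
\end{theorem}

\end{document}
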